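# Six Axes Suffice: Constant-Size Continuous Orientations for Structural Motifs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical protein models attach a local frame to each structural motif and pass relative frames between motifs. No choice of frame is continuous on all motifs, and the known continuous substitutes average over a number of frames or axes that grows with the motif. We show that this growth is avoidable. Every three-dimensional point cloud not concentrated at one point can be assigned at most **six weighted axes**, continuously, equivariantly, and independently of the order of its points. Six is optimal for every $N\ge 12$, and for ordered clouds the optimum is two. A six-axis rule can be evaluated in $O(N^{3/2}\log^2N)$ operations with a polynomial Lipschitz constant. Consequently, six evaluations turn any continuous axially equivariant network into a continuous $\mathrm O(3)$-equivariant one, with no loss of expressiveness and no genericity assumption. We also settle the corresponding question for every compact Lie group: continuous reduction to a closed subgroup has bounded cost exactly when the subgroup contains a maximal torus.

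## 1 Introduction

Multiscale graph neural networks (GNNs) handle large molecules by replacing groups of atoms or residues with single nodes. Such a node must retain some record of how its group is oriented. Wang et al. [1] divide a protein into secondary structure motifs, give motif $i$ a frame $g_i$, and label the coarse edges by $g_i^\top g_j$. Their expressiveness theorem for generic structures rests on this label, whose size does not depend on the size of the motifs.

However, a frame cannot be chosen continuously on all point clouds [2]. Principal axes illustrate the problem: when two eigenvalues of the covariance meet, an arbitrarily small displacement can turn the axes through a large angle. Symmetric motifs cause a second problem, noted in [1, Appendix B], because they admit no single equivariant frame. A distinguished ordered triple of points that is never collinear would avoid both problems, but an unordered motif or an atomic neighborhood has no such triple.

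The established remedy is to average over several frames with continuous weights. The construction of [2] uses $N(N-1)$ frames for rotations of $N$ points. If the network already respects rotations about one axis, it is enough to average over one axis per point [3]. Both remedies give up the constant size that made frames attractive. This leaves a basic question: *can a motif of arbitrary size have an orientation that is continuous, exactly equivariant, and of constant size?*

### 1.1 Our Contributions

- We determine the least number of continuous weighted axes for every $N$. It never exceeds six for unordered clouds or two for ordered clouds. See Theorem 3.1.
- We construct a six-axis rule with subquadratic running time, and a three-axis rule for ordered clouds with linear running time. Both have Lipschitz constant $N^{O(1)}$, and we prove that polynomial growth is unavoidable. See Theorem 3.3. Section 4 gives the consequences for two-stage GNNs.
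- We prove a dichotomy for all compact Lie groups. Continuous reduction to a subgroup of maximal rank has cost independent of the input size. Reduction to any other closed subgroup costs $\Omega(N)$. See Theorem 5.1.

### 1.2 Related Works

**Frames and Canonicalization.** Frame averaging is due to Puny et al. [4], and canonicalization up to a subgroup appears in Kaba et al. [5]. Continuous weighted frames were developed by Pozdnyakov and Ceriotti [6] and by Dym, Lawrence and Siegel [2]. The canonicalizations of [7, 8] return one pose and are necessarily discontinuous.

**Axial Networks and Vanishing Features.** Passaro and Zitnick [9] replace $\mathrm{SO}(3)$ convolutions by $\mathrm{SO}(2)$ convolutions about each edge. Yu et al. [3] extend this to nodes, using the nearest neighbor as the axis. They note the resulting discontinuity and propose averaging over all neighbors, which is the smallest continuous axis construction we know of in the literature. Cen et al. [10] and Lin et al. [11] study when equivariant features vanish or gain symmetry. The everywhere-valid guarantee of [11] preserves stabilizers, which is more than we require, and uses a number of channels that grows with the input dimension.

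**Transformation Groups.** Our existence proofs build on classical actions without fixed points. The degree-zero map of $S^4$ and its telescope go back to Floyd and to Conner and Montgomery [12]. The space $Z$ in Appendix A.1 is modeled on Oliver's acyclic $\mathrm{SO}(3)$-complexes [13]. We claim no novelty for that space and verify the properties we need directly. The associated failure of Borsuk–Ulam theorems was studied by Marzantowicz [14] and Bartsch [15]. We also use tom Dieck's Burnside ring [16] and the spherical design bound of Delsarte, Goethals and Seidel [17]. To our knowledge, the sharp axis counts, the polynomially stable algorithms, and the maximal-rank criterion are new.

### 1.3 Organization

Section 2 fixes definitions. Section 3 presents the axis rules, and Section 4 applies them to motif networks. Section 5 treats general groups. Appendix A contains the deferred proofs, and Appendix B states the cited results.

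## 2 Background

**Point Clouds.** For $N\ge2$, let $\Omega_N$ be the set of nonzero matrices $X=[x_1,\dots,x_N]\in\mathbb R^{3\times N}$ with $\sum_i x_i=0$. Repeated points are allowed. Let $\Sigma_N\subset\Omega_N$ be the unit sphere in the Frobenius norm. Distance on $\Sigma_N$ is the root mean square deviation between clouds scaled to unit radius of gyration.

**Weighted Axes.** Let $\mathbb P$ be the space of lines through the origin of $\mathbb R^3$, with the angle metric. For a compact metric space $Y$, let $\mathcal B_k(Y)$ be the probability measures on $Y$ with at most $k$ atoms, with the 1-Wasserstein metric. A *$k$-axis rule* is a continuous map

$$\mu:\Omega_N\to\mathcal B_k(\mathbb P),\qquad \mu_{gX}=g\mu_X\quad\text{for all }g\in\mathrm O(3).$$

It is *unordered* if it is also invariant under permutations of the points. Rules on $\Sigma_N$ extend to $\Omega_N$ by scaling.

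**Symmetry Groups.** More generally, let $G$ be a compact Lie group, $\Gamma$ a finite group, and $\Omega$ a smooth $G\times\Gamma$-manifold. A *rule* from $\Omega$ to a $G$-space is a continuous, $G$-equivariant, $\Gamma$-invariant map. The *symmetry group* of $x\in\Omega$ is

$$G_x=\{g\in G:gx\in\Gamma x\}.$$

Except in Section 5 and Appendices A.5 and B, we take $G=\mathrm{SO}(3)$. Since $-I$ acts trivially on $\mathbb P$, axis rules correspond to $\Gamma=\{\pm1\}$ and unordered axis rules to $\Gamma=\{\pm1\}\times S_N$. Up to conjugacy, the proper closed subgroups of $\mathrm{SO}(3)$ are $C_n$, $D_n$ (of order $2n$), $\mathrm{SO}(2)$, $\mathrm O(2)$, and the tetrahedral, octahedral and icosahedral groups $\mathsf T,\mathsf O,\mathsf I$.

We write $Y^K$ for the set of points fixed by $K$, and $S(V)$ for the unit sphere of a representation $V$. A space is *weakly contractible* if it is nonempty and every map from a sphere into it extends over the ball. The following lemma is standard.

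**Lemma 2.1.** *If $Y$ is a $G$-space and $Y^{G_x}$ is weakly contractible for every $x\in\Omega$, then there is a rule $\Omega\to Y$.*

*Proof.* Let $\Gamma$ act trivially on $Y$. By (B1), $\Omega$ is a $G\times\Gamma$-CW complex. Extending an equivariant map over a cell $(G\times\Gamma)/K\times D^n$ amounts to extending a map $S^{n-1}\to Y^K$ over $D^n$. The projection of $K$ to $G$ is some $G_x$, so the extension exists. ∎

## 3 Constant-Size Axis Rules for Motifs

### 3.1 The Number of Axes

A regular icosahedron has no invariant set of fewer than six lines. Our first theorem shows that continuity across all clouds of all sizes requires nothing more.

**Theorem 3.1.** *The least $k$ for which a $k$-axis rule exists on $\Omega_N$ is as follows.*

| | $N=2$ | $N=3$ | $4\le N\le11$ | $N\ge12$ |
|---|---|---|---|---|
| Ordered clouds | 1 | 2 | 2 | 2 |
| Unordered clouds | 1 | 2 | 3 | 6 |

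*Moreover, every smooth $\mathrm{SO}(3)\times\Gamma$-manifold in which no symmetry group equals $\mathrm{SO}(3)$ admits a rule into $\mathcal B_6(\mathbb P)$.*

The last statement also covers inputs made of any number of spherical tensors of any degrees, provided their nonscalar parts do not all vanish.

The proof passes through an intermediate description of orientation. A *cube* is an unordered triple of perpendicular lines. An *icosahedron* is the set of six vertex lines of a regular icosahedron. They form the spaces $\mathcal C=G/\mathsf O$ and $\mathcal I=G/\mathsf I$. A point of the join $\mathbb P*\mathcal C*\mathcal I$ consists of one line, one cube and one icosahedron, with nonnegative weights summing to one. An object of weight zero is forgotten.

**Proposition 3.2.** *If no symmetry group of $\Omega$ equals $\mathrm{SO}(3)$, there is a rule $\Omega\to\mathbb P*\mathcal C*\mathcal I$. If in addition none is icosahedral, there is a rule $\Omega\to\mathbb P*\mathcal C$.*

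This gives $1+3+6$ axes. We reduce them to six by sliding the lines of the icosahedron onto the cube, and then onto the single line.

### 3.2 Construction of Stable Rules

Theorem 3.1 alone gives no control over running time or sensitivity, because it extends a map cell by cell in dimension about $3N$. The next theorem controls both.

We count operations in the real RAM with arithmetic, comparisons, and roots of polynomials of bounded degree. Tables of Clebsch–Gordan and Legendre coefficients, which depend only on $N$, are precomputed.

**Theorem 3.3.** *There is an absolute constant $C$ such that the following hold for all $N\ge2$.*

*(a) There is an unordered six-axis rule that is $N^C$-Lipschitz on $\Sigma_N$ and can be evaluated in $O(N^{3/2}\log^2N)$ operations.*

*(b) There is a three-axis rule for ordered clouds that is $N^C$-Lipschitz on $\Sigma_N$ and can be evaluated in $O(N)$ operations.*

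*(c) Every $k$-axis rule has Lipschitz constant at least $c_k\sqrt N$ on $\Sigma_N$, where $c_k>0$ depends only on $k$.*

The construction is hierarchical. One fixed nonlinear map merges two equivariant features into one without cancellation, so a binary tree merges any ordered list of features. To obtain such a list from an unordered cloud, we take its spherical harmonic moments up to degree $O(\sqrt N)$. We then recursively replace each harmonic of degree $j$ by harmonics of degree $O(\sqrt j)$. The result is a 27-dimensional equivariant feature that vanishes on no cloud in $\Sigma_N$, from which we read off the axes.

## 4 A Two-Stage Architecture with Continuous Motif Orientations

Let $L=\mathrm O(2)\times\mathrm O(1)$ be the stabilizer in $\mathrm O(3)$ of the third coordinate line. Let $h$ be a continuous, permutation-invariant, $L$-equivariant network on $\Omega_N$, with values in an orthogonal representation of $\mathrm O(3)$. It may also depend on node attributes, which we suppress. Given an unordered six-axis rule $\mu_X=\sum_a w_a\delta_{\ell_a}$, define

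$$\mathcal Ah(X)=\sum_{a=1}^{6}w_a\,g_a\,h(g_a^\top X),$$

where $g_a\in\mathrm O(3)$ is any matrix taking the third coordinate line to $\ell_a$.

For the second stage, consider two motifs with centers $z,z'$ and centered coordinates $X,X'$. Their *edge record* gives weight $w_aw'_b$ to the tuple

$$\big(h(g_a^\top X),\ h(g_b'^\top X'),\ g_a^\top g'_b,\ g_a^\top(z'-z)\big).$$

Each tuple is taken modulo the action of $L\times L$ that changes the choices of $g_a$ and $g'_b$. The record involves at most 36 relative frames, whatever the sizes of the motifs.

**Corollary 4.1.**

*(a) The map $\mathcal Ah$ is well defined, continuous, permutation-invariant and $\mathrm O(3)$-equivariant.*

*(b) For every $\mathrm O(3)$-equivariant target $F$ and every compact invariant set $D\subset\Omega_N$,*

$$\sup_D\|\mathcal Ah-F\|\le\sup_D\|h-F\|.$$

*Thus a universal family of $L$-equivariant networks gives a universal family of $\mathrm O(3)$-equivariant networks at six evaluations each.*

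*(c) The edge record is continuous and invariant under isometries. If $h$ is injective up to permutation, the record determines the pair of motifs up to a common isometry.*

Part (c) is a continuous counterpart of the reconstruction lemma in [1, Appendix A], valid also for symmetric, planar and collinear motifs. The segmentation and the coarse graph are held fixed here.

## 5 Reduction to General Subgroups

Choosing an axis reduces $\mathrm{SO}(3)$ symmetry to $\mathrm O(2)$ symmetry. In general, a rule into $\mathcal B_k(G/H)$ turns an $H$-equivariant network into a $G$-equivariant one with $k$ evaluations. Full frames are the case $H=\{1\}$.

**Theorem 5.1.** *Let $H$ be a closed subgroup of a compact Lie group $G$.*

*(a) Suppose $H$ contains a maximal torus of $G$. There is an integer $k(G)$, depending only on $G$, such that every smooth $G\times\Gamma$-manifold whose symmetry groups have abelian identity components admits a rule into $\mathcal B_{k(G)}(G/H)$.*

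*(b) Suppose $H$ contains no maximal torus of $G$, and let $G\subset\mathrm O(d)$. Every rule into $\mathcal B_k(G/H)$ on the ordered, centered $N$-point clouds spanning $\mathbb R^d$ satisfies*

$$k\ge\frac{N-d}{\dim(G/H)+1}.$$

Spanning clouds have finite symmetry groups, whether ordered or not, so both parts apply to them. In three dimensions, full weighted frames need at least $(N-3)/4$ members, which explains why we stop at axes. In $\mathbb R^d$, a bounded number of axes suffices for spanning clouds exactly when $d$ is odd, since this is when $\mathrm O(1)\times\mathrm O(d-1)$ has maximal rank.

## 6 Concluding Remarks

A motif of any size can carry a continuous orientation of constant size, provided the network handles rotations about an axis. For a general compact group, the symmetry that must be left to the network is exactly a maximal torus.

The results are theoretical. The algorithms use finitely many fixed polynomial maps, independent of $N$, which we prove to exist but do not exhibit. We have not estimated $C$ or $k(G)$, and the two-axis rule comes with no running time bound. Finding small explicit merging maps and determining the optimal Lipschitz exponent are the next steps toward an implementation.

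## References

[1] S.-H. Wang, Y. Huang, T. Transue, J. Baker, J. Forstater, T. Strohmer, B. Wang. Towards multiscale graph-based protein learning with geometric secondary structural motifs. NeurIPS, 2025.

[2] N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.

[3] H. Yu, Y. Lin, X. Zhang, X. Qian, S. Ji. Efficient prediction of SO(3)-equivariant Hamiltonian matrices via SO(2) local frames. ICML, 2026.

[4] O. Puny et al. Frame averaging for invariant and equivariant network design. ICLR, 2022.

[5] S.-O. Kaba et al. Equivariance with learned canonicalization functions. ICML, 2023.

[6] S. Pozdnyakov, M. Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. NeurIPS, 2023.

[7] J. Baker, S.-H. Wang, T. de Fernex, B. Wang. An explicit frame construction for normalizing 3D point clouds. ICML, 2024.

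[8] D. Sanchez et al. LexiCan: Lexicographic canonicalization of point clouds for machine learning applications. arXiv:2610.15171.

[9] S. Passaro, C. L. Zitnick. Reducing SO(3) convolutions to SO(2) for efficient equivariant GNNs. ICML, 2023.

[10] J. Cen et al. Are high-degree representations really unnecessary in equivariant graph neural networks? NeurIPS, 2024.

[11] N. Lin, J. Cen, A. Li, W. Huang, H. Sun. Reducing symmetry increase in equivariant neural networks. arXiv:2608.12010.

[12] P. Conner, D. Montgomery. An example for SO(3). Proc. Natl. Acad. Sci. USA 48, 1962.

[13] R. Oliver. Smooth compact Lie group actions on disks. Math. Z. 149, 1976; A proof of the Conner conjecture. Ann. of Math. 103, 1976.

[14] W. Marzantowicz. An almost classification of compact Lie groups with Borsuk–Ulam properties. Pacific J. Math. 144, 1990.

[15] T. Bartsch. On the existence of Borsuk–Ulam theorems. Topology 31, 1992.

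[16] T. tom Dieck. *Transformation Groups and Representation Theory*, Chapter 5. Lecture Notes in Math. 766, 1979.

[17] P. Delsarte, J. M. Goethals, J. J. Seidel. Spherical codes and designs. Geom. Dedicata 6, 1977.

[18] S. Illman. The equivariant triangulation theorem for actions of compact Lie groups. Math. Ann. 262, 1983.

[19] G. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

[20] A. Dold. Simple proofs of some Borsuk–Ulam results. Contemp. Math. 19, 1983.

# Appendices

## A Missing Proofs

### A.1 Proof of Proposition 3.2

For a cube $Q$, let $\Lambda_Q\subset\mathbb P$ consist of the lines spanned by vectors whose coordinates along $Q$ have absolute values $(1,s,s)$ in some order, with $0\le s\le1$. This is a graph with twelve arcs, joining the three fourfold axes ($s=0$) to the four threefold axes ($s=1$). Put

$$E=\{(Q,\ell)\in\mathcal C\times\mathbb P:\ell\in\Lambda_Q\}.$$

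Let $Z\subset\mathbb P*\mathcal C$ be the union of the segments from $Q$ to $\ell$ with $(Q,\ell)\in E$. Thus $Z$ is the double mapping cylinder of $\mathcal C\leftarrow E\to\mathbb P$. Likewise, $Z^K$ is the double mapping cylinder of $\mathcal C^K\leftarrow E^K\to\mathbb P^K$.

**Lemma A.1.** *The space $Z^K$ is contractible for every proper closed subgroup $K$ that is not icosahedral.*

*Proof.* **Case 1: $K$ is trivial.** The equivariant map $E\to\mathbb P$ is a fiber bundle, because $\mathbb P$ is homogeneous. For each fixed $s$, the pairs $(Q,\ell)$ form one $G$-orbit. Its stabilizer is $D_4$ for $s=0$, $C_2$ for $0<s<1$, and $D_3$ for $s=1$. Each contains an element reversing $\ell$: for $\ell=[1:s:s]$, take the half-turn about $(0,1,-1)$.

The fiber $F$ is therefore the double mapping cylinder of

$$\mathrm{SO}(2)/C_4\leftarrow\mathrm{SO}(2)\to\mathrm{SO}(2)/C_3.$$

It is connected, with $H_1(F)=\mathbb Z^2/\langle(4,-3)\rangle\cong\mathbb Z$ and no higher homology. Elements of $\mathrm O(2)\setminus\mathrm{SO}(2)$ reverse these circles, so $\pi_1(\mathbb P)$ acts on $H_1(F)$ by $-1$.

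The two rows of the Serre spectral sequence are $(\mathbb Z,\mathbb Z/2,0)$ and $(\mathbb Z/2,0,\mathbb Z)$. The only possible differential has zero source. Hence

$$|H_1(E)|=4,\qquad H_2(E)=0,\qquad H_3(E)=\mathbb Z.$$

The space $\mathcal C$ is a closed orientable 3-manifold whose fundamental group is the binary octahedral group. Its homology in degrees $1,2,3$ is $\mathbb Z/2,0,\mathbb Z$.

Since $F$ is connected, $\pi_1(E)\to\pi_1(\mathbb P)$ is onto. By van Kampen's theorem, $\pi_1(Z)$ is a quotient of $\pi_1(\mathcal C)$. Turning a cube by $90^\circ$ about one of its axes gives a loop in $E$ that is constant in $\mathbb P$, so this loop dies in $\pi_1(Z)$. It normally generates $\pi_1(\mathcal C)$, because its fourth power is the central element $-1$ and quarter-turns generate $\mathsf O$. Thus $Z$ is simply connected.

Now consider the Mayer–Vietoris maps $H_n(E)\to H_n(\mathcal C)\oplus H_n(\mathbb P)$.

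- For $n=1$, the map is onto because $H_1(Z)=0$. Both groups have order four, so it is bijective.
- For $n=2$ and $n>3$, both groups vanish.
- For $n=3$, the subsets $s=0$ and $s=1$ of $E$ cover $\mathcal C$ with degrees three and four. The map $\mathbb Z\to\mathbb Z$ is therefore onto, hence bijective.

So $Z$ is a simply connected acyclic complex, and is contractible.

**Case 2: $K$ contains a rotation of order at least three and is not $\mathsf T$ or $\mathsf O$.** Then $K$ fixes exactly one line $\ell$. This line is a threefold or fourfold axis of every $K$-invariant cube. Hence $Z^K$ is the cone on $\mathcal C^K$ with apex $\ell$, or just the point $\ell$ if $\mathcal C^K$ is empty.

**Case 3: $K=\mathsf T$ or $\mathsf O$.** No line is fixed. Exactly one cube is fixed, formed by the half-turn axes of $\mathsf T$. So $Z^K$ is a point.

**Case 4: $K=D_2$.** There are three fixed lines $\ell_1,\ell_2,\ell_3$. The fixed cubes are $Q_0=\{\ell_1,\ell_2,\ell_3\}$ and the three cubes $Q_i$ obtained by turning $Q_0$ by $45^\circ$ about $\ell_i$. In $Z^K$, the cube $Q_0$ is joined to all three lines, and $Q_i$ only to $\ell_i$. This is a tree.

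**Case 5: $K=C_2$, with axis $z$.** The fixed lines are $z$ and the circle $\mathbb P_\perp$ of lines perpendicular to $z$. The fixed cubes form two circles: $A$, where $z$ is a fourfold axis, and $B$, where $z$ passes through edge midpoints.

For $Q\in B$, write $z=[0:1:-1]$ in the coordinates of $Q$. Then $\Lambda_Q^K$ is the arc $\{[1:s:s]:|s|\le1\}\subset\mathbb P_\perp$. The part of $E^K$ over $B$ is thus an interval bundle, and its projection to $B$ is a homotopy equivalence. Removing $B$ and the open segments ending on it does not change the homotopy type of $Z^K$.

For $Q\in A$, the set $\Lambda_Q^K$ consists of $z$ and the other two axes of $Q$. Each line of $\mathbb P_\perp$ is an axis of exactly one cube in $A$. What remains is therefore the mapping cylinder of $\mathbb P_\perp\to A$, together with the cone on $A$ with apex $z$. This space is contractible. ∎

*Proof of Proposition 3.2.* If no symmetry group is icosahedral, apply Lemma 2.1 to $Z$. In general, apply it to $Z*\mathcal I$, whose $K$-fixed set is $Z^K*\mathcal I^K$. For icosahedral $K$, the first factor is empty and the second is a point. For any other proper $K$, the first factor is contractible, so the join is too. ∎

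### A.2 Proof of Theorem 3.1

**Lemma A.2.** *There is a continuous equivariant map $\mathbb P*\mathcal C*\mathcal I\to\mathcal B_6(\mathbb P)$ that sends $\mathbb P*\mathcal C$ into $\mathcal B_3(\mathbb P)$. It is Lipschitz as a function of the three weights and the three objects, and can be evaluated in $O(1)$ operations.*

*Proof.* Let $\ell,Q,J$ have weights $a,b,c$. Choose unit vectors $e_1,e_2,e_3$ along $Q$ and $u_1,\dots,u_6$ along $J$. The icosahedron is a spherical 5-design [17], so every unit vector $n$ satisfies

$$\sum_j\langle u_j,n\rangle^2=2,\qquad \sum_j\langle u_j,n\rangle^4=\frac65.$$

Some $j$ therefore has $\langle u_j,n\rangle^2\ge3/5$. In particular,

$$\text{every line makes an angle of less than }45^\circ\text{ with some line of }J.\tag{1}$$

Define

$$\kappa(u)=\sum_{i=1}^3\Big(\langle u,e_i\rangle^2-\frac12\Big)_+\langle u,e_i\rangle e_i.$$

For a unit vector $u$, at most one term is nonzero, and that term makes an angle of less than $45^\circ$ with $u$.

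For $0\le t\le1$, put $v_j=(1-t)u_j+t\kappa(u_j)$, and let $\nu_t$ be the normalization of $\sum_j\|v_j\|^2\delta_{[v_j]}$. Zero vectors contribute nothing. For $1\le t\le2$, interpolate linearly from $\nu_1$ to the uniform measure on $Q$. Since $\nu_1$ is supported on $Q$, every $\nu_t$ has at most six atoms.

The support of every $\nu_t$ spans $\mathbb R^3$. For $t<1$ and a unit vector $n$, choose $u_j$ by (1). Then $v_j$ is nonzero and within $45^\circ$ of $u_j$, so it is not perpendicular to $n$. For $t\ge1$, applying (1) to each $e_i$ shows that all three axes of $Q$ have positive mass.

If $a\ge1/2$, output $\delta_\ell$. Otherwise set

$$t=\frac{2b}{b+c},\qquad P=P_\ell+(1-2a)(I-P_\ell),$$

where $P_\ell$ is the orthogonal projection onto $\ell$. Replace each atom $w\delta_{[u]}$ of $\nu_t$, with $\|u\|=1$, by $w\|Pu\|^2\delta_{[Pu]}$, and normalize. The total mass is positive even at $a=1/2$, because the support spans. At that value the two definitions agree.

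The output is equivariant and independent of the signs of the chosen vectors. It does not depend on any object of weight zero, so it is defined on the join. When $c=0$, it has at most three atoms. Finally, $v\mapsto\|v\|^2\delta_{[v]}$ is Lipschitz on bounded sets when tested against bounded Lipschitz functions, and the normalizing masses are bounded below by compactness. This proves the Lipschitz claim. ∎

*Proof of Theorem 3.1.* **Six and three axes.** Proposition 3.2 and Lemma A.2 give the last statement of the theorem. It applies to $\Omega_N$, since $G_X$ preserves the finite nonempty set of lines through the nonzero points of $X$.

Suppose $G_X$ is icosahedral. The subgroup preserving the multiset $X$ has index at most two, so it is all of $\mathsf I\cong A_5$. Every nonzero $\mathsf I$-orbit has at least twelve points. Hence for $N\le11$ no symmetry group is icosahedral, and three axes suffice.

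Conversely, take a regular tetrahedron or icosahedron and put any remaining points at its center. An unordered rule must return a measure invariant under $\mathsf T$ or $\mathsf I$. Their orbits on $\mathbb P$ have at least three and six elements, respectively.

**Two axes.** Let $S^4$ be the unit sphere of traceless symmetric $3\times3$ matrices. A matrix in $S^4$ with eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$ and eigenlines $\ell_i$ determines

$$\frac{(\lambda_1-\lambda_2)\delta_{\ell_1}+(\lambda_2-\lambda_3)\delta_{\ell_3}}{\lambda_1-\lambda_3}\in\mathcal B_2(\mathbb P).$$

This is continuous, because an eigenline has weight zero whenever it is ambiguous. It therefore suffices to find a rule $\Sigma_N\to S^4$. For $N=3$, the covariance has rank one or two, and its normalized traceless part is an unordered rule.

For ordered clouds, define $q:S^4\to S^4$ by normalizing $A^2-\frac13\operatorname{tr}(A^2)I$. This matrix is nonzero, since three nonzero numbers of equal absolute value cannot sum to zero. The map $q$ is equivariant and satisfies $q(-A)=q(A)$.

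An ordered cloud of rank three, two or one has symmetry group $1$, $C_2$ or $\mathrm O(2)$. The corresponding fixed spheres in $S^4$ have dimensions $4,2,0$. On the first two, the antipodal map has degree $-1$, so the even map $q$ has degree zero. On the last, $q$ is constant. Thus $q$ is null-homotopic on all three.

The infinite mapping telescope of $q$ consequently has weakly contractible fixed sets for these groups. Lemma 2.1 gives a rule from $\Sigma_N$ into the telescope. By compactness, its image lies in a finite part, which retracts equivariantly onto its last copy of $S^4$.

**One axis.** For $N=2$, use the line through the points. For $N\ge3$, suppose a one-axis rule exists and restrict it to clouds in a fixed plane. These form the simply connected space $\mathbb C^{N-1}\setminus\{0\}$.

By reflection symmetry, the chosen line lies in the plane or is its normal. A collinear cloud must be assigned its own line, so by connectedness the chosen line always lies in the plane. The loop $e^{it}X$, $0\le t\le2\pi$, is then sent to a loop of degree two in $\mathbb{RP}^1$. This contradicts simple connectivity. ∎

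### A.3 Proof of Theorem 3.3

Let $\mathcal H_j$ be the real spherical harmonics of degree $j$, with the $L^2$ norm of the uniform probability measure. Choose unit harmonics of degrees $2,4,6$ fixed by $\mathrm O(2),\mathsf O,\mathsf I$, respectively. These subgroups are maximal, so the three orbits are embedded copies of $\mathbb P,\mathcal C,\mathcal I$. The map to $(a\ell,bQ,cJ)$ then identifies the join with a compact subset of $W\setminus\{0\}$, where

$$W=\mathcal H_2\oplus\mathcal H_4\oplus\mathcal H_6,\qquad\dim W=27.$$

The smaller join $\mathbb P*\mathcal C$ lies in $W_0=\mathcal H_2\oplus\mathcal H_4$, which contains no nonzero $\mathsf I$-fixed vector.

**Lemma A.3.** *Let $V$ be a fixed orthogonal representation with $V^G=0$. There is an equivariant, norm-preserving Lipschitz map $M_V:V\to W$. There is also an equivariant Lipschitz map $R:S(W)\to\mathcal B_6(\mathbb P)$. Both can be evaluated in $O(1)$ operations. If $V^{\mathsf I}=0$, the same statements hold with $W_0$ and $\mathcal B_3(\mathbb P)$.*

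*Proof.* Proposition 3.2 gives an equivariant map from $S(V)$ into the join. Approximate it uniformly within a small $\delta$ by a polynomial map and average over $G$. The result $p$ is an equivariant polynomial with the same error bound, so it has no zeros on $S(V)$. Put $M_V(0)=0$ and

$$M_V(v)=\|v\|\,\frac{p(v/\|v\|)}{\|p(v/\|v\|)\|}.$$

For $R$, take $V=W$ and write $p=(p_2,p_4,p_6)$. Use weights proportional to $(\|p_j\|-1/4)_+$. Their sum is bounded below, since some $\|p_j\|\ge1/3-\delta$. Whenever $\|p_j\|\ge1/5$, project $p_j/\|p_j\|$ to the nearest point of the corresponding orbit. For small $\delta$, this projection is unique and smooth. Now apply Lemma A.2.

All these steps are Lipschitz. They are fixed semialgebraic operations, so their cost is constant. The proof for $W_0$ uses the second statement of Proposition 3.2. ∎

Apply $M_{W\oplus W}$ along a balanced binary tree, padding with zeros. This gives equivariant norm-preserving maps

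$$\operatorname{Merge}:W^m\to W$$

of cost $O(m)$. If $M_{W\oplus W}$ is $\lambda$-Lipschitz, so is each layer of the tree. Hence Merge has Lipschitz constant at most $\lambda^{\lceil\log_2m\rceil}=m^{O(1)}$. The same holds for $W_0$.

The next lemma handles a single harmonic of high degree. Its dimension count is the one behind the quantum Hamming bound.

**Lemma A.4.** *For every $j\ge1$, there is an equivariant norm-preserving map $F_j:\mathcal H_j\to W$ with Lipschitz constant $(2j)^{O(1)}$ and cost $O(j^2)$.*

*Proof.* For $j\le100$, use Lemma A.3. Otherwise let $n=2j+1$ and $s=\lfloor\sqrt n\rfloor$, so that $2s\le j^{3/4}$. The Clebsch–Gordan decomposition gives

$$\operatorname{End}(\mathcal H_j)=\bigoplus_{r=0}^{2j}\mathcal E_r,\qquad \mathcal E_r\cong\mathcal H_r.$$

We use the Frobenius norm and choose the identifications to be isometric. The subspace $\mathcal E_{\le s}$ is closed under transposition, and products of two of its elements lie in $\mathcal E_{\le2s}$.

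For a unit vector $f\in\mathcal H_j$, let $\rho_r$ be the components of $ff^\top$. In particular, $\rho_0=I/n$. Since $\dim\mathcal E_{\le s}=(s+1)^2>n$, some $A\in\mathcal E_{\le s}$ of norm one satisfies $Af=0$. The matrix $B=A^\top A$ lies in $\mathcal E_{\le2s}$, has trace one, and has norm at most one. Therefore

$$0=\langle B,ff^\top\rangle=\frac1n+\Big\langle B,\sum_{r=1}^{2s}\rho_r\Big\rangle,$$

which gives $\|(\rho_1,\dots,\rho_{2s})\|\ge1/n$. Define recursively

$$y(f)=\operatorname{Merge}\big(F_1(\rho_1),\dots,F_{2s}(\rho_{2s})\big).$$

Then $\|y(f)\|\ge1/n$. Put $F_j(f)=y(f)/\|y(f)\|$ and extend by positive homogeneity.

Every step other than the recursive calls has polynomial Lipschitz constant. So for an absolute $C_0$,

$$\operatorname{Lip}(F_j)\le j^{C_0}\max_{r\le j^{3/4}}\operatorname{Lip}(F_r).$$

Induction gives $\operatorname{Lip}(F_j)=O(j^{4C_0})$.

By the selection rule for Clebsch–Gordan coefficients, each $\mathcal E_r$ has an orthonormal basis of matrices with $O(n)$ nonzero entries in the standard harmonic basis. Computing $\rho_1,\dots,\rho_{2s}$ thus costs $O(s^2n)=O(j^2)$. The total cost satisfies

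$$t_j\le O(j^2)+2s\max_{r\le2s}t_r.$$

Since $s^3=O(j^{3/2})$, this gives $t_j=O(j^2)$. ∎

For even $j$, let $K_j(\ell)\in\mathcal H_j$ be the reproducing kernel, defined by $\langle K_j([u]),p\rangle=p(u)$ for unit $u$ and $p\in\mathcal H_j$. Its norm is $\sqrt{2j+1}$ and its Lipschitz constant is $O(j^{3/2})$. The following is a quantitative form of the design bound in [17].

**Lemma A.5.** *Let $\sigma$ be a positive measure on $\mathbb P$ with at most $n$ atoms, and let $s=\lceil\sqrt{2n}\rceil$. Then $f_j=\int K_j\,d\sigma$ satisfies*

$$\|(f_2,f_4,\dots,f_{2s})\|\ge\frac{\sigma(\mathbb P)}{s+1}.$$

*Proof.* Homogeneous polynomials of degree $s$ form a space of dimension $(s+1)(s+2)/2>n$. Choose one, $p$, that vanishes on the support and has $\|p\|_2=1$. Spherical polynomials of degree at most $s$ satisfy $\|p\|_\infty\le(s+1)\|p\|_2$, so $\|p^2\|_2\le s+1$. The function $p^2$ is even and has mean one. Hence

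$$0=\int p^2\,d\sigma=\sigma(\mathbb P)+\langle p^2,f_2+f_4+\dots+f_{2s}\rangle.$$

The claim follows from the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.3.* (a) For $X\in\Sigma_N$, let $\sigma=\sum_i\|x_i\|\delta_{[x_i]}$, which has mass at least one. With $s=\lceil\sqrt{2N}\rceil$ and $f_j$ as in Lemma A.5, put

$$y(X)=\operatorname{Merge}\big(F_2(f_2),F_4(f_4),\dots,F_{2s}(f_{2s})\big).$$

Then $\|y(X)\|\ge1/(s+1)$. Define $\mu_X=R(y(X)/\|y(X)\|)$. This is rotation-equivariant and invariant under permutations and under $X\mapsto-X$. Each stage has Lipschitz constant $N^{O(1)}$.

It remains to compute the $f_j$. Write $x_i/\|x_i\|=(\alpha_i,\beta_i,h_i)$ for the nonzero points. A complex spherical harmonic of order $m\ge0$ is $(\alpha+\mathrm i\beta)^m$ times a polynomial in $h$. For each $m\le2s$, we therefore need the sums

$$\sum_i c_{im}h_i^r\quad(0\le r\le2s),\qquad c_{im}=\|x_i\|(\alpha_i+\mathrm i\beta_i)^m.$$

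These are Taylor coefficients of $\sum_i c_{im}/(1-h_it)$. Adding the fractions along a binary tree and dividing power series by fast Fourier transforms costs $O(N\log^2N)$. Converting to harmonic coefficients costs $O(s^2)$ per order. The total over all orders is $O(N^{3/2}\log^2N)$, and the maps $F_j$ add $O(s^3)$.

(b) Use $W_0$, and regard $[x_i]\in\mathbb P$ as a unit vector in $\mathcal H_2$. The map $x\mapsto\|x\|[x]$, extended by zero, is even and Lipschitz. For $X\in\Sigma_N$, set

$$\mu_X=R\big(\operatorname{Merge}(\|x_1\|[x_1],\dots,\|x_N\|[x_N])\big).$$

The argument of $R$ has norm one, and the bounds follow from those for Merge.

(c) Suppose $\mu$ is $\lambda$-Lipschitz. Apply Lemma A.5 to $\mu_X$ with $n=k$. This gives an equivariant vector $f(X)$ whose norm is bounded below in terms of $k$. Its dimension depends only on $k$, and its Lipschitz constant is $O_k(\lambda)$.

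The mean of $f$ over $\Sigma_N=S^{3N-4}$ is rotation-invariant, hence zero. The Poincaré inequality on this sphere gives

$$\mathbb E\|f\|^2\le\frac{O_k(\lambda^2)}{3N-4}.$$

Thus $\lambda\ge c_k\sqrt N$. ∎

### A.4 Proof of Corollary 4.1

Replacing $g$ by $gl$ with $l\in L$ leaves $g\,h(g^\top X)$ unchanged. This expression therefore defines a continuous, jointly equivariant function of $(X,\ell)\in\Omega_N\times\mathbb P$. Integrating it against $\mu_X$ proves (a).

For (b), equivariance of $F$ gives

$$\mathcal Ah(X)-F(X)=\sum_a w_ag_a(h-F)(g_a^\top X),$$

and the weights sum to one.

For (c), the class of each tuple depends continuously and invariantly on the two motifs and the two lines. The record is the pushforward of $\mu_X\otimes\mu_{X'}$, so it is continuous in the weak topology and invariant. If $h$ is injective, any tuple of positive weight determines $g_a^\top X$ and $g_b'^\top X'$ as attributed multisets. Applying $g_a^\top g'_b$ to the second and adding $g_a^\top(z'-z)$ places both motifs in the same coordinates. ∎

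### A.5 Proof of Theorem 5.1

Let $\mathcal F$ be the family of closed subgroups of $G$ with abelian identity component.

**Lemma A.6.** *If $G\notin\mathcal F$, there is a closed smooth $G$-manifold $M$, with components possibly of different dimensions, such that $M^G=\varnothing$ and $\chi(M^K)=1$ for all $K\in\mathcal F$.*

*Proof.* This is an instance of tom Dieck's idempotents in the Burnside ring. The family $\mathcal F$ is open in the Hausdorff topology by (B2). By (B3), there is an $m$ such that $m$-th powers commute in every member of $\mathcal F$. This property passes to Hausdorff limits. It also forces the identity component to be abelian, since every element of a compact connected Lie group is an $m$-th power. So $\mathcal F$ is closed, and its indicator $\zeta$ is continuous.

A finite extension of $K$ has the same identity component as $K$. Each sum in (B4) therefore equals $|N_G(K)/K|\,\zeta(K)$, and the congruences hold. We obtain

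$$\zeta(K)=\sum_i n_i\,\chi\big((G/L_i)^K\big)$$

whenever $N_G(K)/K$ is finite. Evaluating at $K=G$ shows that $G/G$ has coefficient zero. Let

$$M=\bigsqcup_i(G/L_i)\times B_i,$$

where all $L_i$ are proper and $B_i$ is a closed surface, possibly disconnected or nonorientable, with trivial action and $\chi(B_i)=n_i$.

If $K\in\mathcal F$ and $N_G(K)/K$ is infinite, replace $K$ by the preimage of a circle in that quotient. This preserves $\chi(M^K)$, by (B2). The new group has a solvable compact Lie algebra, so it remains in $\mathcal F$. Its dimension is larger, so repetition ends at a subgroup with finite $N_G(K)/K$. Thus $\chi(M^K)=1$ throughout $\mathcal F$. ∎

**Lemma A.7.** *If $G\notin\mathcal F$, there is a representation $U$ with $U^G=0$ such that every smooth $G\times\Gamma$-manifold with symmetry groups in $\mathcal F$ admits a smooth rule into $S(U)$.*

*Proof.* Embed the manifold of Lemma A.6 equivariantly by $(j_0,j_1):M\to\mathbb R^a\oplus V_1$, where the action on $\mathbb R^a$ is trivial and $V_1^G=0$. Since $M^G$ is empty, $j_1$ never vanishes. Normalizing

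$$(1,j_0,\|j_1\|)\otimes j_1$$

gives an equivariant embedding of $M$ in $S(V)$, where $V=\mathbb C^{a+2}\otimes_{\mathbb R}V_1$. Indeed, the first block gives the direction of $j_1$, and the ratios between blocks give $j_0$ and $\|j_1\|$. Note that $V^G=0$.

Choose an invariant tubular neighborhood of $M$ of small radius $\delta$. Define $f:S(V)\to S(V)$ to be the antipodal map outside it. Inside, for $x\in M$ and a unit normal $n$, put

$$f(\exp_x(rn))=\exp_x\big((1-\pi/\delta)rn\big),\qquad0\le r\le\delta.$$

The definitions agree at $r=\delta$. The map is equivariant, and its fixed-point set is exactly $M$.

Let $K\in\mathcal F$. The sphere $S(V^K)$ is nonempty because $\chi(M^K)=1$, and it has odd dimension because $V$ is complex. Near $M^K$, move the factor $1-\pi/\delta$ linearly to zero. This deforms $f^K$ to the projection onto $M^K$ without creating fixed points. Its total fixed-point index is therefore $\chi(M^K)$, and the Lefschetz–Hopf formula gives

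$$1-\deg f^K=\chi(M^K)=1.$$

So $f^K$ has degree zero and is null-homotopic. The mapping telescope of $f$ thus has weakly contractible $K$-fixed sets for all $K\in\mathcal F$. Lemma 2.1 gives a rule from $\Omega$ into it.

Set $U=V\oplus V$. Send the point $(x,t)$ in the $i$-th cylinder of the telescope to the vector with $(1-t)x$ in summand $i\bmod2$ and $tf(x)$ in the other summand, and normalize. This is a continuous equivariant map into $S(U)$. Finally, approximate the composite by a smooth map into $U$, average over $G\times\Gamma$, and normalize again. ∎

*Proof of Theorem 5.1(a).* It suffices to treat $H=T$, a maximal torus, since measures push forward along $G/T\to G/H$. We use lexicographic induction on the dimension and number of components of $G$. If $G\in\mathcal F$, then $G/T$ is finite and we use its uniform measure.

Otherwise take $U$ from Lemma A.7. Cover $S(U)$ by finitely many invariant tubular neighborhoods $O_\alpha$ of orbits, with smooth equivariant projections $r_\alpha:O_\alpha\to G/K_\alpha$. Each $K_\alpha$ is proper because $U^G=0$. Fix a subordinate invariant partition of unity $(\lambda_\alpha)$. These choices depend only on $G$.

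Given $\Omega$, let $\psi:\Omega\to S(U)$ be a smooth rule. On $\psi^{-1}(O_\alpha)$, the map $r_\alpha\psi$ is equivariant with homogeneous target, so it is a submersion. Its fiber $\Omega_\alpha$ over the identity coset is a smooth $K_\alpha\times\Gamma$-manifold with symmetry groups in $\mathcal F$, and

$$\psi^{-1}(O_\alpha)\cong G\times_{K_\alpha}\Omega_\alpha.$$

By induction, $\Omega_\alpha$ has a rule into $\mathcal B_{k(K_\alpha)}(K_\alpha/T_\alpha)$, where $T_\alpha$ is a maximal torus of $K_\alpha$. Since $T_\alpha$ fixes a point of $G/T$, there is a $K_\alpha$-map $K_\alpha/T_\alpha\to G/T$. Push the rule forward and extend it $G$-equivariantly to a rule $\mu^\alpha$ on $\psi^{-1}(O_\alpha)$. Then

$$\mu_x=\sum_\alpha\lambda_\alpha(\psi(x))\,\mu_x^\alpha$$

is a rule on $\Omega$ with at most $k(G):=\sum_\alpha k(K_\alpha)$ atoms. ∎

*Proof of Theorem 5.1(b).* A maximal torus $T$, of dimension $r$, has no fixed point on $G/H$. It has finitely many stabilizers there, all proper. Choose a prime $p$ larger than $k$, the number of these stabilizers, and the number of components of each.

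Each stabilizer contains at most $p^{r-1}$ of the $p^r$ solutions of $t^p=1$ in $T$. Some element of order $p$ therefore belongs to none of them. The group $C_p$ that it generates acts freely on $G/H$. It also acts freely on $\mathcal B_k(G/H)$, because an invariant measure would have at least $p$ atoms.

Embed $G/H$ as an orbit in a representation. Moments up to degree $2k$ then identify $\mathcal B_k(G/H)$ with a compact semialgebraic set of dimension at most $k(\dim(G/H)+1)-1$.

The ordered centered spanning clouds are the rank-$d$ matrices of size $d\times(N-1)$. This space is homotopy equivalent to a Stiefel manifold and is $(N-d-2)$-connected. A rule is $C_p$-equivariant, so (B5) gives

$$k(\dim(G/H)+1)-1\ge N-d-1.$$

This is the claimed bound. ∎

## B Cited Results on Group Actions

Here $G$ is any compact Lie group.

**(B1) Equivariant triangulation [18].** Every smooth $G$-manifold admits a $G$-CW structure.

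**(B2) Compact group actions [19].** A closed smooth $G$-manifold has finitely many orbit types and embeds equivariantly in an orthogonal representation (Mostow–Palais). Compact invariant submanifolds have invariant tubular neighborhoods. Every closed subgroup $K$ has a neighborhood in $G$ all of whose subgroups are conjugate into $K$ (Montgomery–Zippin). For a smooth circle action on a closed manifold, the manifold and its fixed set have the same Euler characteristic.

**(B3) Jordan's theorem.** There is a number $J(G)$ such that every finite subgroup of $G$ has an abelian normal subgroup of index at most $J(G)$. Hence $m$-th powers commute in every finite subgroup, for $m=J(G)!$. The same holds in every closed subgroup with abelian identity component, because such a group is the closure of an increasing union of finite subgroups.

**(B4) Burnside ring congruences [16].** Let $\Phi G$ be the space of conjugacy classes of closed subgroups $K$ with $N_G(K)/K$ finite, topologized by the Hausdorff metric. A continuous function $\zeta:\Phi G\to\mathbb Z$ is an integer combination of the functions $K\mapsto\chi((G/L)^K)$ if and only if, for every $(K)\in\Phi G$,

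$$\sum_{gK\in N_G(K)/K}\zeta(\langle K,g\rangle)\equiv0\pmod{|N_G(K)/K|}.$$

**(B5) Dold's theorem [20].** There is no equivariant map from an $n$-connected $C_p$-space to a paracompact free $C_p$-space of dimension at most $n$.
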